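# The Price of Reliability in Age-Based Gossiping on Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that track an updating event through a reliable and an unreliable source, and that give up as many as $G$ versions of freshness to hold a reliable packet. This protocol has been analyzed on the fully connected network. We ask on which networks it works, and at what cost. We answer for all symmetric (vertex-transitive) networks with arbitrary Poisson link rates and sources that update all nodes equally often.

The version age lost by insisting on reliable packets is set by the spread of a node's age of information rather than by its mean. Up to constants that depend only on the ratio of the source rates, it equals the event rate times the mean absolute difference of two independent samples of the age. For fixed source and event rates, we give necessary and sufficient conditions for the preference to drive the expected fraction of unreliable nodes to zero, and for it to have asymptotically no effect on that fraction. If $G$ is also fixed, the variance of the fraction vanishes if and only if the preference has no effect. In particular, the fraction stays random on large fully connected networks.

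## I. Introduction

We consider $n$ nodes that follow an event whose version number increases at the points of a Poisson process of rate $\lambda_E$. A reliable source and an unreliable source, such as an accurate sensor and a cheap one, always know the current version. They send it to each node at rates $\lambda_R/n$ and $\lambda_U/n$, and the nodes forward their packets to each other by gossiping. The version age $X_i(t)$ is the number of versions by which the packet at node $i$ lags the event. Each node stores one packet and applies the following rules, with an integer tolerance $G\ge0$:

- Of two packets from the same source, it keeps the fresher one.
- Of two packets from different sources, it keeps the reliable one, unless that packet is more than $G$ versions behind the other.

Kaswan and Ulukus introduced this model in [1] for $G\in\{0,1\}$ and extended it to all $G$ in [2]. For the fully connected network, they derive recursions for the expected fraction of unreliable nodes and the expected version age. In [2] they show that the first decreases in $G$ and the second increases. Other ways in which gossiped packets become incorrect are studied in [3]–[5].

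With a single source, the effect of topology on the mean age has been studied extensively; see [6] and the survey [7]. The mean is of order $\log n$ on the fully connected network [6]. Maranzatto and Michelen [8] identify the age with a first passage time and show that its mean is of order $n^{1/(d+1)}$ on the $d$-dimensional torus.

In this paper we ask how topology affects the preference for reliability. How large must $G$ be before it matters, and how much freshness does full reliability cost? The order of the mean age cannot answer this. The cost is a difference of two mean ages, and it can stay bounded while both diverge.

Write
$$\mu=\lambda_R+\lambda_U,\qquad p=\lambda_U/\mu,\qquad q=\lambda_R/\mu .$$
If every node simply kept the packet that left a source most recently, the expected fraction of unreliable nodes would be $p$. We say that the preference has *no effect* along a sequence of networks if the expected fraction tends to $p$. For symmetric networks we prove the following.

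- The cost of full reliability is comparable to the spread of the age. We determine it within a factor of two from the age distribution with the reliable source alone (Theorem 1). We also determine it, within constants depending on $p$, from the mean spreading curve of one rumor (Theorem 2).
- For fixed source and event rates, the same curve tells exactly which tolerances drive the expected fraction to zero and which have no effect (Theorem 3).
- If $G$ is also fixed, the fraction of unreliable nodes concentrates if and only if the preference has no effect (Theorem 4).

We finally apply these results to expanders, clustered networks and tori, and show that the link between cost and spread can fail without symmetry.

We use the time reversal of [8]. Our main tool is a covariance inequality with no dependence on degrees or on the smallest link rate. Its proof builds on the method of Aldous [9] for increasing set-valued processes, in which one factor of a squared jump is bounded and the other is summed to a drift. Theorem 1 is related to the tightness argument of Dekking and Host [10], which Benjamini and Zeitouni [11] applied to graphs containing disjoint copies of themselves. We need no such copies. Combining transitivity with a differential inequality is also in the spirit of Aizenman and Barsky [12].

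## II. System Model and Backward Characterization

Node $i$ sends its packet to node $j$ at rate $\lambda_{ij}\ge0$. All updates form independent Poisson processes, and $\lambda_E,\lambda_R,\lambda_U>0$. The network is *symmetric* if any node can be mapped to any other by a permutation that preserves all the $\lambda_{ij}$. Links may be directed, and the network need not be connected. We assume symmetry everywhere except in the last example.

Let $S_i(t)=1$ if node $i$ holds an unreliable packet and $S_i(t)=0$ otherwise, and let $F(t)=\frac1n\sum_iS_i(t)$. For tolerance $G$, define
$$F_G=\lim_{t\to\infty}\mathbb E[F(t)],\qquad \sigma_G^2=\lim_{t\to\infty}\operatorname{Var}F(t),\qquad \bar x_G=\lim_{t\to\infty}\mathbb E[X_i(t)].$$
The *price of reliability* is $\Delta=\lim_{G\to\infty}\bar x_G-\bar x_0$.

Let $v(t)$ be the expected number of nodes that know a single rumor at time $t$, when one node knows it at time $0$ and it spreads over the gossip links. Define
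$$H(t)=\frac\mu n\int_0^tv(s)\,ds,\qquad \tau=H^{-1},\qquad w=\int_0^{\tau(1)}H(t)\,dt. \tag{1}$$
The function $H$ is smooth, convex and strictly increasing, with $H(0)=0$ and $H'\le\mu$. The *window* $w$ is the time scale on which $H$ climbs to $1$.

Run the Poisson processes on the whole time axis and observe node $i$ at time $0$. Let $A_t$ be the set of nodes from which a chain of successive gossip transmissions during $(-t,0]$ leads to $i$, including $i$ itself. As in [8], $A_t$ is a Markov chain that starts at $\{i\}$ and adds a node $j\notin A$ at rate $c_j(A)=\sum_{l\in A}\lambda_{jl}$.

We can also start the chain from any set. With the same transmissions, the chain started from $A\cup\{j\}$ is the union of the chains started from $A$ and from $\{j\}$. We call this the *union property*.

By symmetry, both $n\mathbb E|A_t|$ and $nv(t)$ equal the expected number of ordered pairs of nodes joined by a chain within time $t$. Hence the quantities
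$$m_t=\frac{\mu|A_t|}{n},\qquad M_t=\int_0^tm_s\,ds$$
have means $H'(t)$ and $H(t)$.

A packet that left a source at time $-t$ has *age* $t$. It is *reachable* if it was sent to a node of $A_t$. Given the gossip transmissions, the ages of reachable packets form a Poisson process of intensity $m_t$, and each packet is independently unreliable with probability $p$.

Let $T_R$ and $T_U$ be the smallest ages of reachable reliable and unreliable packets. Put $T=\min(T_R,T_U)$ and $Z=T_R-T$. Thus $T$ is the usual timestamp-based age of information with both sources, and $T_R$ is that age with the reliable source alone. With $Q_\theta(t)=\mathbb E[e^{-\theta M_t}]$,
$$\mathbb P(T>t)=Q_1(t),\qquad \mathbb P(T_R>t)=Q_q(t),\qquad \mathbb P(Z>0)=p.$$

Give a packet of version $V$ the score $V+G+\frac12$ if it is reliable and $V$ otherwise. The rules say that a node keeps the higher score, so node $i$ holds a reachable packet of maximal score. Let $N(t)$ count the event updates in $(-t,0]$, and let $Y=N(T_R)-N(T)$. Then
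$$S_i(0)=\mathbf 1_{\{Y>G\}},\qquad X_i(0)=N(T)+Y\mathbf 1_{\{Y\le G\}}. \tag{2}$$
If the system starts from a fixed state at time $-t_0$, then (2) holds whenever $T_R<t_0$. This fails with probability at most $e^{-\lambda_Rt_0/n}$, so the long-term limits exist and are given by (2).

Let $\Gamma_G$ be a sum of $G+1$ independent exponential variables of rate $\lambda_E$, independent of everything else. From (2),
$$F_G=\mathbb P(Z>\Gamma_G),\qquad \Delta=\mathbb E[Y]=\lambda_E\,\mathbb E[Z]=\sum_{G\ge0}F_G. \tag{3}$$
In particular, $F_G\le\min\{p,\Delta/(G+1)\}$.

## III. Reliability and Version Age Analysis

Put $f(A)=\mu|A|/n$ and $D_j\varphi(A,y)=\varphi(A\cup\{j\},y)-\varphi(A,y)$. The Markov process $(A_t,M_t)$ has generator
$$L\varphi=f\,\partial_y\varphi+\sum_{j\notin A}c_j(A)\,D_j\varphi .$$
We first prove one inequality for all monotone test functions, and then apply it to three of them.

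**Lemma 1.** *Let $\varphi(A,y)$ be nondecreasing in both arguments and continuously differentiable in $y$. For $0\le a\le b$,*
$$\operatorname{Cov}\big(m_a,\varphi(A_b,M_b)\big)\le H(a)\,\frac{d}{db}\mathbb E[\varphi(A_b,M_b)]. \tag{4}$$

**Proof.** Let $P_t$ be the semigroup of the process. For $0\le s\le a$, put $f_s=P_{a-s}f$, $\varphi_s=P_{b-s}\varphi$, and
$$\Psi(s)=\mathbb E[f_s(A_s)\,\varphi_s(A_s,M_s)].$$
The covariance equals $\Psi(a)-\Psi(0)$. Evaluating all functions at $(A_s,M_s)$,
$$\Psi'(s)=\mathbb E\big[L(f_s\varphi_s)-f_sL\varphi_s-\varphi_sLf_s\big]=\mathbb E\sum_{j\notin A_s}c_j\,D_jf_s\,D_j\varphi_s .$$
By the union property, $D_jf_s$ is at most the mean of $m_{a-s}$ for the chain started from $\{j\}$. By symmetry, that mean is $H'(a-s)$.

The union property also shows that $\varphi_s$ is nondecreasing in both arguments. Hence $D_j\varphi_s\ge0$ and $\sum_jc_jD_j\varphi_s\le L\varphi_s$. Therefore
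$$\Psi'(s)\le H'(a-s)\,\mathbb E[L\varphi_s(A_s,M_s)]=H'(a-s)\,\frac d{db}\mathbb E[\varphi(A_b,M_b)].$$
Integrating over $s\in[0,a]$ gives (4). ∎

The constant in (4) is sharp. Take the fully connected network with $\lambda_{ij}=\lambda/(n-1)$ and let $n\to\infty$ with $t$ fixed. Then $|A_t|$ becomes a Yule process, with mean $e^{\lambda t}$ and variance $e^{\lambda t}(e^{\lambda t}-1)$. This gives asymptotic equality for $\varphi=f$ and $a=b=t$.

**Lemma 2.** *For $\theta>0$, $t\ge0$ and $0<a\le b$,*
$$\mathbb E[m_t^2]\le(HH')'(t),\qquad \mathbb E[M_t^2]\le2H(t)^2, \tag{5}$$
$$e^{-\theta H(t)}\le Q_\theta(t)\le\frac1{1+\theta H(t)}, \tag{6}$$
$$Q_\theta(b)\le Q_\theta(a)\exp\Big(-\frac{\theta H'(a)\,(b-a)}{1+\theta H(a)}\Big), \tag{7}$$
$$\mathbb P(T_U\le a,\ T_R>b)\ge p\,H(a)\,e^{-2H(b)}. \tag{8}$$

**Proof.** The first test function is $\varphi=f$, with $a=b=t$. It gives $\operatorname{Var}m_t\le HH''$, which is the first part of (5).

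The second is $\varphi=y$, again with $a=b=t$. It gives $\mathbb E[m_tM_t]\le2HH'$. Since $\frac d{dt}\mathbb E[M_t^2]=2\mathbb E[m_tM_t]$, integration gives the second part of (5).

The third is $\varphi=-e^{-\theta y}$. Since $m_a\le m_b$ and $Q_\theta'(b)=-\theta\,\mathbb E[m_be^{-\theta M_b}]$, the covariance in (4) is at least $H'(a)Q_\theta(b)+Q_\theta'(b)/\theta$. The right side of (4) is $-H(a)Q_\theta'(b)$. Thus
$$-\frac{Q_\theta'(b)}{Q_\theta(b)}\ge\frac{\theta H'(a)}{1+\theta H(a)} .$$
Integrating with $a$ fixed gives (7). Integrating with $a=b$ gives the upper bound in (6). The lower bound in (6) is Jensen's inequality.

Finally, the probability in (8) is
$$\mathbb E\big[(1-e^{-pM_a})e^{-qM_b}\big]\ge p\,\mathbb E[M_ae^{-M_b}]\ge p\,H(a)\exp\Big(-\frac{\mathbb E[M_aM_b]}{H(a)}\Big).$$
The first step uses $1-e^{-x}\ge xe^{-x}$. The second is Jensen's inequality under the probability measure $M_a\,d\mathbb P/H(a)$. By Cauchy–Schwarz and (5), $\mathbb E[M_aM_b]\le2H(a)H(b)$. ∎

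We now turn to the price of reliability. If $k=\mu/\lambda_R$ is an integer, then $T$ is the minimum of $k$ copies of $T_R$. These copies are dependent, because all packets use the same gossip transmissions. The next theorem shows that the dependence removes at most half of the gain that independent copies would give. It holds for all real $k>1$.

**Theorem 1.** *Let $k=\mu/\lambda_R$ and $Q(t)=\mathbb P(T_R>t)$. On every symmetric network,*
$$\frac{\lambda_E}2\int_0^\infty(Q-Q^k)\,dt\ \le\ \Delta\ \le\ \lambda_E\int_0^\infty(Q-Q^k)\,dt. \tag{9}$$
*In particular, if $\lambda_U=\lambda_R$ and $T_R'$ is an independent copy of $T_R$, then*
$$\tfrac14\lambda_E\,\mathbb E|T_R-T_R'|\le\Delta\le\tfrac12\lambda_E\,\mathbb E|T_R-T_R'| .$$

**Proof.** By (3), $\Delta=\lambda_E\int_0^\infty(Q-Q_1)\,dt$. Since $kq=1$, Jensen's inequality gives $Q_1\ge Q^k$. This proves the upper bound.

For the lower bound, define matrices acting on functions of a set by
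$$B_\theta\, g=-\theta fg+\sum_{j\notin A}c_jD_jg .$$
By the Feynman–Kac formula, $(e^{tB_\theta}\mathbf 1)(A)=\mathbb E_A[e^{-\theta M_t}]$, where the chain starts from $A$. The entries of $e^{tB_\theta}$ are nonnegative.

Put $h_t=e^{tB_q}\mathbf 1$. By symmetry, $h_t(\{j\})=Q(t)$ for all $j$. The Harris inequality says that two bounded functions of a Poisson process, both nonincreasing under the addition of points, are nonnegatively correlated [13, Thm. 20.4]. Together with the union property, it gives
$$h_t(A)\,Q(t)\le h_t(A\cup\{j\})\le h_t(A).$$
Thus $\delta_j=1-h_t(A\cup\{j\})/h_t(A)$ lies in $[0,1-Q(t)]$.

For $g_t=h_t^k$, direct computation gives
$$\partial_tg_t=-g_t\Big(f+\sum_jc_j\,k\delta_j\Big),\qquad B_1g_t=-g_t\Big(f+\sum_jc_j\big(1-(1-\delta_j)^k\big)\Big).$$
Let $\beta(t)=k(1-Q(t))/(1-Q(t)^k)$, with $\beta(0)=1$, and note that $\beta\ge1$. Concavity of $1-(1-\delta)^k$ gives
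$$\beta(t)\big(1-(1-\delta)^k\big)\ge k\delta\qquad\text{for }0\le\delta\le1-Q(t).$$
Hence $\partial_tg_t\ge\beta(t)B_1g_t$.

Put $\psi(t)=\int_0^t\beta$. It follows that every entry of $e^{(\psi(t)-\psi(r))B_1}g_r$ is nondecreasing in $r\in[0,t]$. Comparing $r=0$ with $r=t$ at the set $\{i\}$ yields $Q_1(\psi(t))\le Q(t)^k$. A change of variables then gives
$$\int_0^\infty Q_1\,dt\le\int_0^\infty\beta Q^k\,dt .$$
Writing $Q=e^{-2z}$,
$$\beta Q^k=Q^{(k+1)/2}\,\frac{k\sinh z}{\sinh kz}\le Q^{(k+1)/2}\le\frac{Q+Q^k}2 .$$
This proves (9). The last claim follows from $\mathbb E|T_R-T_R'|=2\int_0^\infty Q(1-Q)\,dt$. ∎

The upper bound is attained when there is no gossip. We do not know whether the constant $\frac12$ is optimal. Next we replace the age distribution by the mean spreading curve.

**Theorem 2.** *Let $T'$ be an independent copy of $T$. On every symmetric network,*
$$\frac p{e^2}\,w\le\frac\Delta{\lambda_E}\le\Big(p+\frac2q\Big)w,\qquad \frac we\le\mathbb E|T-T'|\le6w. \tag{10}$$

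**Proof.** Let $a=\tau(1)$. The tangent to $H$ at $a$ lies below $H$ and vanishes in $[0,a]$, so
$$w\ge\frac1{2H'(a)}. \tag{11}$$
By (6), (7) and (11),
$$\int_a^\infty Q_\theta\,dt\le\frac1{\theta H'(a)}\le\frac{2w}\theta. \tag{12}$$

Now $\Delta/\lambda_E=\int_0^\infty\mathbb P(T_U\le t<T_R)\,dt$. For $t\le a$, the integrand is at least $pe^{-2}H(t)$ by (8), and at most $\mathbb P(T_U\le t)\le pH(t)$. For $t>a$, it is at most $Q_q(t)$, and (12) applies. This proves the bounds on $\Delta$.

Similarly,
$$\mathbb E|T-a|=\int_0^a(1-Q_1)\,dt+\int_a^\infty Q_1\,dt\le3w, \tag{13}$$
so $\mathbb E|T-T'|\le6w$. For $t\le a$, (6) gives $Q_1\ge1/e$ and $1-Q_1\ge H/2$. Hence $\mathbb E|T-T'|=2\int_0^\infty Q_1(1-Q_1)\,dt\ge w/e$. ∎

We next determine which tolerances are effective. For $K>1$, put
$$\pi_K=\mathbb P\big(\Gamma_G<\tau(K)-\tau(1/K)\big),\qquad \rho_K=\frac{\mu\,v(\tau(K))}n,\qquad \eta_K=\frac{(G+1)\rho_K}{\lambda_E}.$$
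These depend on the links only through $v$. Note that $\rho_K=H'(\tau(K))$.

**Theorem 3.** *On every symmetric network, for all $G\ge0$ and $K>1$,*
$$\frac{pe^{-2K}}K\,\pi_K\le F_G\le\pi_K+\frac2{qK}, \tag{14}$$
$$\frac{pe^{-K}}2\cdot\frac{q\eta_K}{2+2K+q\eta_K}\le p-F_G\le K\eta_K+\frac1{qK}. \tag{15}$$
*Consequently, along any sequence of symmetric networks and tolerances with $\lambda_E,\lambda_R,\lambda_U$ fixed:*

- *$F_G\to0$ if and only if $\pi_K\to0$ for every $K>1$.*
- *$F_G\to p$ if and only if $(G+1)\,v(\tau(K))/n\to0$ for every $K>1$.*

**Proof.** Let $a=\tau(K)$. By (3), $F_G=\mathbb P(T_R-T_U>\Gamma_G)$. The lower bound in (14) follows from (8), applied at the times $\tau(1/K)$ and $a$. For the upper bound, (6) gives
$$F_G\le\pi_K+\mathbb P\big(T_U\le\tau(1/K)\big)+\mathbb P(T_R>a)\le\pi_K+\frac pK+\frac1{1+qK}.$$

Next, $p-F_G=\mathbb P(0<Z\le\Gamma_G)$. On this event, either $T_R>a$, or two reachable packets have ages $s<t\le a$ with $t-s\le\Gamma_G$. The first alternative has probability at most $1/(qK)$. Since $m_t$ is nondecreasing, the expected number of pairs in the second is at most
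$$\mathbb E[\Gamma_G]\int_0^a\mathbb E[m_t^2]\,dt\le\frac{G+1}{\lambda_E}H(a)H'(a)=K\eta_K,$$
by (5). This proves the upper bound in (15).

For the lower bound, put $z=\rho_K/(1+K)$. By (7),
$$\mathbb P\Big(T>a,\ m_T<\frac z2\Big)=\int_a^\infty\mathbb E\big[m_t\mathbf 1_{\{m_t<z/2\}}e^{-M_t}\big]dt\le\frac z2\int_a^\infty Q_1\,dt\le\frac{Q_1(a)}2 .$$
So $\mathbb P(m_T\ge z/2)\ge Q_1(a)/2\ge e^{-K}/2$.

Condition on the gossip transmissions and on $T$. The youngest reachable packet is unreliable with probability $p$. In that case, $Z$ is the waiting time of a Poisson process whose intensity is at least $qm_T$. Therefore
$$p-F_G\ge\frac{pe^{-K}}2\Big(1-\mathbb E\big[e^{-qz\Gamma_G/2}\big]\Big).$$
Bernoulli's inequality gives
$$\mathbb E\big[e^{-qz\Gamma_G/2}\big]=\Big(1+\frac{qz}{2\lambda_E}\Big)^{-(G+1)}\le\Big(1+\frac{q\eta_K}{2+2K}\Big)^{-1},$$
which proves (15).

In both equivalences, necessity follows from the lower bound. Sufficiency follows from the upper bound by taking the limit along the sequence and then letting $K\to\infty$. ∎

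## IV. Fluctuations of the Unreliable Fraction

The fraction $F(t)$ is an average over $n$ nodes, so one might expect it to stay near $F_G$ in a large network. For a fixed tolerance, this happens only when the preference has no effect. Let $\gamma=\big(\lambda_E/(\lambda_E+\mu)\big)^{G+1}$.

**Theorem 4.** *On every symmetric network,*
$$\sigma_G^2\,\Delta\ge\frac{\lambda_E\,(pq\gamma)^2}{48e^2\mu}. \tag{16}$$
*Along any sequence of symmetric networks with $\lambda_E,\lambda_R,\lambda_U$ and $G$ fixed,*
$$\sigma_G\to0\quad\text{if and only if}\quad F_G\to p .$$

**Proof.** *Lower bound on the variance.* Fix a bounded interval $I\subset[0,\infty)$ of positive length. Let $J$ count the unreliable packets, sent to any node, whose ages lie in $I$. Then $\operatorname{Var}J=\lambda_U|I|$.

For a Poisson process $\xi$ of intensity $\nu$ and $g\ge0$, the Mecke equation [13, Thm. 4.1] states that
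$$\mathbb E\sum_{x\in\xi}g(x,\xi\setminus\{x\})=\int\mathbb E[g(x,\xi)]\,\nu(dx).$$
Together with symmetry, it gives
$$\operatorname{Cov}(F(0),J)=\operatorname{Cov}(S_i(0),J)=\mathbb E\sum_x\big(S_i(0)-S_i^{-x}(0)\big).$$
The sum runs over the packets counted by $J$, and $S_i^{-x}$ is the status after deleting $x$. By (2), every term is nonnegative.

One term equals $1$ if all of the following hold:

- $T\in I$;
- the youngest reachable packet is unreliable and the second youngest is reliable;
- more than $G$ event updates occur between these two packets.

Given the gossip transmissions and $T$, the gap between the two packets stochastically dominates an exponential variable of rate $\mu$, because $m_t\le\mu$. The third condition therefore has conditional probability at least $\mathbb E[e^{-\mu\Gamma_G}]=\gamma$. The second holds independently with probability $pq$. By Cauchy–Schwarz,
$$\sigma_G^2\ge\frac{\big(pq\gamma\,\mathbb P(T\in I)\big)^2}{\lambda_U|I|}. \tag{17}$$

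Take $I=[\tau(1)-6w,\tau(1)+6w]\cap[0,\infty)$. By (13) and Markov's inequality, $\mathbb P(T\in I)\ge\frac12$. Hence $\sigma_G^2\ge(pq\gamma)^2/(48\lambda_Uw)$. Multiplying by $\Delta\ge\lambda_Epw/e^2$ proves (16).

Now take $I=(\tau(K),\,\tau(K)+(1+K)/\rho_K]$. By (6) and (7), $\mathbb P(T\in I)\ge e^{-K}(1-e^{-1})$. If $\sigma_G\to0$, then (17) forces $\rho_K\to0$ for every $K>1$, and Theorem 3 gives $F_G\to p$.

*Upper bound on the variance.* For a packet $x$ from either source, let $\omega_x$ be the fraction of nodes whose youngest reachable packet is $x$. Let $\tilde F$ be the sum of $\omega_x$ over unreliable $x$. The weights sum to $1$ and do not depend on the reliability labels, so
$$\mathbb E[\tilde F]=p,\qquad \operatorname{Var}\tilde F=pq\;\mathbb E\sum_x\omega_x^2 .$$

Packets older than $\tau(K)$ contribute at most $\mathbb P(T>\tau(K))\le1/K$ to the last expectation, because $\omega_x^2\le\omega_x$.

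For a packet of age $s$, the number $n\omega_x$ is at most the number of nodes that it can reach in time $s$. That number has the law of $|A_s|$ in the network with all links reversed. The reversed network is symmetric and has the same curve $v$, so (5) applies to it. Since packets are sent at rate $\mu$, those younger than $\tau(K)$ contribute at most
$$\frac1\mu\int_0^{\tau(K)}(HH')'\,ds=\frac{K\rho_K}\mu .$$

By (2), $0\le\tilde F-F(0)\le1$, so this difference has variance at most its mean $p-F_G$. Hence
$$\sigma_G\le\sqrt{\frac1K+\frac{K\rho_K}\mu}+\sqrt{p-F_G}.$$
If $F_G\to p$, then $\rho_K\to0$ for every $K>1$ by Theorem 3. Letting $K\to\infty$ gives $\sigma_G\to0$. ∎

Thus, with the tolerance and the source and event rates fixed, $p$ is the only constant to which the steady-state fraction can converge in probability on symmetric networks.

## V. Examples and Numerical Results

In this section $\lambda_E,\lambda_R,\lambda_U$ and the gossip rate $\lambda>0$ are fixed.

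**Expanders and the fully connected network.** Suppose that a symmetric network satisfies
$$\sum_{j\notin A}c_j(A)\ge\alpha|A|\Big(1-\frac{|A|}n\Big)\quad\text{for all }A,$$
with $\alpha>0$. Applying the generator to $f$ and using (5),
$$H''\ge\alpha\Big(H'-\frac{\mathbb E[m_t^2]}\mu\Big)\ge\alpha\Big(H'-\frac{(HH')'}\mu\Big).$$
One integration gives $H\le H'/\alpha+HH'/\mu$. A second integration up to $\tau(1)$, together with (11), gives
$$\frac1{2\mu}\le w\le\frac1{2\mu}+\frac1\alpha. \tag{18}$$

If $\alpha$ is bounded below, then $\Delta=\Theta(1)$ and $F_G=O(1/(G+1))$ uniformly in $n$. By Theorem 4, for every fixed $G$, both $\sigma_G$ and $p-F_G$ stay bounded away from zero. The fully connected network of [1], [2] satisfies the hypothesis with $\alpha=\lambda$. The fraction computed there is therefore the mean of a quantity whose fluctuations do not vanish as $n$ grows.

**Clusters.** Split the nodes into $\ell$ equal, mutually disconnected, fully connected clusters of at least two nodes. Each node gossips at total rate $\lambda$. Applying (18) to one cluster, whose source rate is $\mu/\ell$, gives $\Delta=\Theta(\ell)$. Also $\rho_K\le\mu/\ell$, so any tolerance with $G+1=o(\ell)$ has no effect.

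For $\ell\le\log n$, the version age is nevertheless $\Theta(\log n)$ for every $G$. For the upper bound, $A_t$ fills its cluster in expected time $O(\log n)$, after which reachable reliable packets have intensity $\lambda_R/\ell$. The lower bound follows from (6) and $v(t)\le e^{\lambda t}$. Networks with the same order of version age can thus have prices ranging from order $1$ to order $\log n$.

**Rings and tori.** Consider the $d$-dimensional torus with rate $\lambda/(2d)$ on each nearest-neighbor link, and put $b_n=n^{1/(d+1)}$. On $\mathbb Z^d$, the shape theorem [14] implies that almost surely $A_t$ has radius $O(t)$ and $|A_t|/t^d\to\kappa_d$, for a constant $\kappa_d\in(0,\infty)$.

Since $b_n=o(n^{1/d})$, the torus and lattice chains can be coupled to agree up to time $sb_n$ with probability tending to $1$. Hence $M_{sb_n}\to\mu\kappa_ds^{d+1}/(d+1)$ in probability. It follows that $(T_R,T_U)/b_n$ converges in law to independent variables $(\xi_R,\xi_U)$, where
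$$\mathbb P(\xi_R>s)=\exp\Big(-\frac{\lambda_R\kappa_ds^{d+1}}{d+1}\Big),$$
and similarly for $\xi_U$ with $\lambda_U$. If $G/b_n\to g\in[0,\infty]$, then (3) gives
$$F_G\to\mathbb P(\xi_R-\xi_U>g/\lambda_E). \tag{19}$$
The limit is $p$ at $g=0$, so the rule $G=1$ of [1] has no effect on large tori. Moreover, $\Delta=\Theta(b_n)$. The lower bound follows from (19) and $\Delta\ge(G+1)F_G$, and the upper bound from $\mathbb E[T_R]=O(b_n)$ [8].

On the ring, $\kappa_1=\lambda$. With $y=g\sqrt{\lambda\mu}/\lambda_E$, the limit (19) equals
$$p\,e^{-pqy^2/2}\int_{qy}^\infty(u-qy)\,e^{-u^2/2}\,du .$$
The table evaluates this formula at the parameters of [1], namely $\lambda_E=2$, $\lambda_U=5$, $\lambda_R=1$ and $\lambda=0.1$.

| $\lim G/\sqrt n$ | 0 | 2 | 5 | 10 | 15 |
|---|---|---|---|---|---|
| $\lim F_G$ | 0.83 | 0.68 | 0.42 | 0.12 | 0.02 |

Halving the unreliable fraction on a large ring takes a tolerance of about $5\sqrt n$ versions. On the fully connected network, a tolerance independent of $n$ suffices.

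**A network without symmetry.** Take a star in which each leaf sends to the hub at rate $1$ and the hub sends to each leaf at rate $n^{-1/3}$. For a leaf, $A_t$ remains a singleton for an exponential time $\zeta$ of mean $n^{1/3}$. A reachable packet appears during this period with probability $o(1)$, and the period contributes at most $\lambda_U\mathbb E[\zeta^2]/(2n)=o(1)$ to $\mathbb E[Z]$.

One time unit later, $|A_t|\ge n/2$ except with probability exponentially small in $n$, so the remaining expected wait for a reliable packet is $O(1)$. The price at a leaf is therefore $O(1)$, while $\mathbb E|T-T'|=\Theta(n^{1/3})$. The comparison between price and spread does not extend to all networks.
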